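# A SHORT PROOF OF STRONG CONVERGENCE FOR SPLIT EQUALITY VARIATIONAL INEQUALITY PROBLEMS WITH NONVANISHING QUASIMONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Mapharing, Zegeye and Boikanyo for a Halpern-type Bregman projection method in reflexive Banach spaces. The mappings are quasimonotone, are uniformly continuous on bounded sets and have weakly sequentially lower semicontinuous norms, and the split equality dual problem is assumed solvable. The hypothesis that the mappings have no feasible zeros is relaxed: such zeros need only solve the dual inequalities. As in the original proof, the Halpern average is taken in the dual space, and continuity refers to the ambient space. Examples show that the theorem fails without either convention. We also show that the accompanying weak convergence theorem is false as stated, and prove it under the same condition on zeros.

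2020 *Mathematics Subject Classification.* 47H05, 47J20, 47J25, 65K15.

*Key words and phrases.* Bregman distance, Halpern iteration, quasimonotone mapping, split equality, variational inequality.

## 1. INTRODUCTION

Let $E$ be a real Banach space with dual $E^*$. A mapping $T:E\to E^*$ is

1. *pseudomonotone* if $\langle Ty,x-y\rangle\ge0$ implies $\langle Tx,x-y\rangle\ge0$ for all $x,y\in E$;
2. *quasimonotone* if $\langle Ty,x-y\rangle>0$ implies $\langle Tx,x-y\rangle\ge0$ for all $x,y\in E$.

For a nonempty closed convex set $C\subseteq E$, the variational inequality problem and its dual (Minty) problem have the solution sets

$$VI(C,T)=\{x\in C:\langle Tx,y-x\rangle\ge0\ \text{ for all }y\in C\},$$

$$DVI(C,T)=\{x\in C:\langle Ty,y-x\rangle\ge0\ \text{ for all }y\in C\}.$$

The second set is closed and convex. If $T$ is continuous on $C$, it is contained in the first: test with $x+t(y-x)$ and let $t\downarrow0$. Given two such problems $(C,T)$ and $(D,S)$, and bounded linear mappings $A$ and $B$ into a common space, the split equality problem and its dual ask for points of

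$$\Omega^*=\{(x,y)\in VI(C,T)\times VI(D,S):Ax=By\},$$

$$\Omega=\{(x,y)\in DVI(C,T)\times DVI(D,S):Ax=By\}.$$

Korpelevich's extragradient method [4] solves monotone Lipschitz variational inequalities. The double projection method of Solodov and Svaiter [12] replaces the Lipschitz condition by a line search, and Zheng [17] studied a Bregman version for quasimonotone mappings. Mapharing, Zegeye and Boikanyo [7] adapted this method to split equality problems and added an anchoring step of Halpern type [2]. Their main result, [7, Theorem 3.14], asserts strong convergence to the Bregman projection of the anchor onto $\Omega$ when $T$ and $S$ have no zeros in $C$ and $D$. Its proof uses a long chain of lemmas, Fenchel conjugates, a case analysis of the line search, and a further case analysis based on Maingé's lemma [6].

We know of no other proof of that theorem, but its two main ingredients have been treated elsewhere.

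The first is the principle that a weak cluster point is either a dual solution or a zero of the mapping, which appears in Liu and Yang [5]. Recent proofs, such as [16, Proposition 3.4] and [9, Lemma 4.3], proceed by cases. The one in [16] distinguishes three situations and constructs a sequence of perturbed test points.

The second is the convergence of Halpern iterations; see [13] for the Bregman setting. Short proofs such as [3, Theorem 2.3] rely on the subsequence lemma of Saejung and Yotkaew [11], which packages Maingé's case analysis.

This suggests the following question.

*Can the strong convergence theorem be derived directly from the definitions, without these auxiliary results?*

We show that it can. The proof has three parts.

- One descent inequality in the product space controls all the projections (Lemma 3.2).
- If $a_k\rightharpoonup\bar x\in C\setminus DVI(C,T)$, quasimonotonicity and continuity give $z\in C$ and $\delta>0$ with $\delta\|Ta_k\|\le\langle Ta_k,a_k-z\rangle$ for large $k$. This single inequality identifies the cluster points (Lemma 3.3).
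- An exact identity for the anchoring step gives both boundedness and convergence, with no discussion of whether the error is monotone (Theorem 3.5).

Several of the tools are borrowed. The line search estimate follows [12, 17], and the identity is recorded in [14, Proposition 2.1(c)]. Distances to the anchor are compared as in [3]. Perturbing a strict inequality over a small ball is familiar from the existence theory of quasimonotone problems; compare [1]. Absorbing the residual, divided by the anchoring weight, into the error term is a device we recall from the Hilbert space literature on split problems. Our contribution is the short proof assembled from these ideas, together with the examples of Section 5.

**Remark 1.1.** Two points in the printed statement of [7, Theorem 3.14] have to be read as its proof reads them.

(a) Algorithm 3.2 of [7] displays an ordinary convex combination with the anchor, whereas the basic estimate [7, (3.65)] is for a convex combination of gradients. We use the latter. The two agree for $\frac12\|\cdot\|^2$ in Hilbert spaces.

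(b) Condition $(H_2)$ of [7] mentions uniform continuity on bounded subsets of $C$. The proof of [7, Lemma 3.8] assumes it on bounded subsets of the whole space, and approaches points of $C$ from outside. We need less, namely uniform continuity on bounded subsets of $C$ and continuity of $T:E\to E^*$ at each point of $C$.

Both readings are forced. With ordinary convex combinations, or with continuity of the restriction $T|_C$ alone, the statement is false (Examples 5.2 and 5.3).

Section 2 proves the facts about Bregman distances that we use. Section 3 contains the convergence theorems, including a corrected form of the weak convergence theorem [7, Theorem 3.11], which Example 5.1 refutes as stated. Applications, examples and conclusions occupy Sections 4, 5 and 6.

## 2. PRELIMINARIES

Let $E$ be reflexive and let $g:E\to\mathbb R$ be Fréchet differentiable. Its *Bregman distance* is
$$D_g(y,x)=g(y)-g(x)-\langle\nabla g(x),y-x\rangle .$$
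Expanding the definition gives the three point identity
$$\langle\nabla g(x)-\nabla g(w),w-z\rangle=D_g(z,x)-D_g(z,w)-D_g(w,x).\tag{2.1}$$

Throughout this section $g$ is *$\beta$-strongly convex* for some $\beta>0$, that is,
$$D_g(y,x)\ge\beta\|y-x\|^2\qquad(x,y\in E).\tag{2.2}$$
It is also *uniformly Fréchet differentiable on bounded sets*: $D_g(x+e,x)=o(\|e\|)$ as $e\to0$, uniformly for $x$ in each bounded set.

For $x^*\in E^*$, the function $g-x^*$ is strictly convex, coercive and weakly lower semicontinuous. It therefore has exactly one minimizer on each nonempty closed convex set $K$. Taking $K=E$ shows that $\nabla g$ is a bijection onto $E^*$. Taking $x^*=\nabla g(x)$ defines the *Bregman projection* $\Pi_K^g(x)$, the minimizer of $D_g(\cdot,x)$ on $K$.

The following facts are standard (see [10, 14]).

**Lemma 2.1.**

(i) *If $\phi\in E^*$ and $w=\Pi_K^g(\nabla g)^{-1}[\nabla g(x)-\phi]$, then for all $z\in K$,*
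$$\langle\phi,w-z\rangle\le\langle\nabla g(x)-\nabla g(w),w-z\rangle=D_g(z,x)-D_g(z,w)-D_g(w,x).$$

(ii) *If $\nabla g(m)=\alpha\nabla g(u)+(1-\alpha)\nabla g(q)$, then for all $z\in E$,*
$$D_g(z,m)=\alpha[D_g(z,u)-D_g(m,u)]+(1-\alpha)[D_g(z,q)-D_g(m,q)].$$

(iii) *$\nabla g$ is uniformly continuous on bounded sets.*

*Proof.* (i) This is the first order condition for $w$ to minimize $g-\nabla g(x)+\phi$ on $K$, followed by (2.1).

(ii) As functions of $z$, the two sides have the same gradient and vanish at $m$.

(iii) Let $x,y$ lie in a bounded set and let $\|e\|=\|y-x\|=t>0$. By (2.1), $\langle\nabla g(y)-\nabla g(x),e\rangle\le D_g(y+e,x)$. This is uniformly $o(t)$, since $\|y+e-x\|\le2t$. Divide by $t$ and take the supremum over $e$. $\square$

A uniformly continuous mapping on a bounded convex set is bounded, since any two points of the set are joined by a fixed number of short steps. We use this without further mention.

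## 3. MAIN RESULTS

We work with the following conditions.

- $(H_1)$ $C$ and $D$ are nonempty closed convex subsets of reflexive real Banach spaces $E_1$ and $E_2$.
- $(H_2)$ $T:E_1\to E_1^*$ is quasimonotone, continuous at each point of $C$, and uniformly continuous on bounded subsets of $C$. Moreover, $\|Tx\|\le\liminf\|Tx_k\|$ whenever $x_k\in C$ and $x_k\rightharpoonup x$. The mapping $S:E_2\to E_2^*$ has the same properties relative to $D$.
- $(H_3)$ $A:E_1\to E_3$ and $B:E_2\to E_3$ are bounded linear mappings into a real Banach space.
- $(H_4)$ $\Omega\ne\emptyset$.
- $(H_5)$ $g:E_1\to\mathbb R$ and $f:E_2\to\mathbb R$ are $\beta$-strongly convex, and are uniformly Fréchet differentiable on bounded sets.
- $(H_6)$ $\alpha_k\in(0,1]$, $\alpha_k\to0$ and $\sum\alpha_k=\infty$.
- $(H_7)$ Every zero of $T$ in $C$ lies in $DVI(C,T)$, and every zero of $S$ in $D$ lies in $DVI(D,S)$.

Conditions $(H_1)$–$(H_6)$ follow from those of [7], read as in Remark 1.1. Condition $(H_7)$ holds trivially under the nonvanishing hypothesis of [7, Theorem 3.14]. It also holds for pseudomonotone mappings.

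**Algorithm 3.1** ([7]). Fix $x_0\in E_1$, $y_0\in E_2$, $\gamma,\sigma\in(0,1)$, $\rho,\tau>0$ and $\{\beta_k\}\subset[\tau,1]$. For $k\ge0$, proceed as follows.

**Step 1.** Take $j_k\in E_3^*$ with $\langle j_k,Ax_k-By_k\rangle=\|Ax_k-By_k\|^2=\|j_k\|^2$, and a step size $\gamma_k$ with
$$\gamma_k\ge\rho,\qquad 2\gamma_k\big(\|A^*j_k\|^2+\|B^*j_k\|^2\big)\le\beta\|Ax_k-By_k\|^2.\tag{3.1}$$
Set
$$a_k=\Pi_C^g(\nabla g)^{-1}[\nabla g(x_k)-\gamma_kA^*j_k],\qquad b_k=\Pi_D^f(\nabla f)^{-1}[\nabla f(y_k)+\gamma_kB^*j_k].$$

**Step 2.** Set $w_k=\Pi_C^g(\nabla g)^{-1}[\nabla g(a_k)-\beta_kTa_k]$ and $r_k=a_k-w_k$.

**Step 3.** Let $c_k$ be the largest $c\in\{1,\gamma,\gamma^2,\dots\}$ such that
$$\langle Ta_k-T(a_k-cr_k),r_k\rangle\le\sigma D_g(w_k,a_k).\tag{3.2}$$
Set $d_k=a_k-c_kr_k$ and $H_k=\{x\in E_1:\langle Td_k,x-d_k\rangle\le0\}$. Construct $R_k\subseteq E_2$ by the same Steps 2 and 3, with $(b_k,S,D,f)$ in place of $(a_k,T,C,g)$. Put
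$$\hat a_k=\Pi^g_{C\cap H_k}(a_k),\qquad\hat b_k=\Pi^f_{D\cap R_k}(b_k).$$

**Step 4.** Set $x_{k+1}=\hat a_k$ and $y_{k+1}=\hat b_k$.

**Remark 3.1.** Every step size allowed in [7] satisfies (3.1), and $\gamma_k=\rho$ is admissible when $2\rho(\|A\|^2+\|B\|^2)\le\beta$.

The line search terminates. If $r_k=0$, then $c=1$ is accepted. Otherwise the right side of (3.2) is positive, while the left side tends to $0$ with $c$.

Since $d_k\in C$, we have $DVI(C,T)\subseteq C\cap H_k$, and likewise $DVI(D,S)\subseteq D\cap R_k$. Hence $\hat a_k$ and $\hat b_k$ exist.

Give $E_1\times E_2$ the norm $(\|x\|^2+\|y\|^2)^{1/2}$, and put
$$h(x,y)=g(x)+f(y),\qquad L(x,y)=Ax-By.$$
Section 2 applies to $h$, Bregman projections onto product sets act coordinatewise, and $L^*j=(A^*j,-B^*j)$. Write
$$\xi_k=(x_k,y_k),\qquad p_k=(a_k,b_k),\qquad q_k=(\hat a_k,\hat b_k),$$
$$\varepsilon_k=\tfrac\rho2\|L\xi_k\|^2+\tfrac\beta2\|p_k-\xi_k\|^2+\beta\|q_k-p_k\|^2 .$$
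The next two lemmas concern Steps 1–3 only, so they hold for an arbitrary sequence $\{\xi_k\}$.

**Lemma 3.2.** *Under $(H_1)$–$(H_5)$, we have $D_h(z,q_k)\le D_h(z,\xi_k)-\varepsilon_k$ for all $z\in\Omega$.*

*Proof.* Apply Lemma 2.1(i) on $C\times D$ with $\phi=\gamma_kL^*j_k$. Since $Lz=0$, we have $\langle L^*j_k,\xi_k-z\rangle=\|L\xi_k\|^2$, and so
$$\begin{aligned}
D_h(z,\xi_k)-D_h(z,p_k)&\ge D_h(p_k,\xi_k)+\gamma_k\langle L^*j_k,p_k-z\rangle\\
&\ge\beta\|p_k-\xi_k\|^2+\gamma_k\|L\xi_k\|^2-\gamma_k\|L^*j_k\|\,\|p_k-\xi_k\|\\
&\ge\tfrac\beta2\|p_k-\xi_k\|^2+\gamma_k\|L\xi_k\|^2-\tfrac{\gamma_k^2}{2\beta}\|L^*j_k\|^2\\
&\ge\tfrac\beta2\|p_k-\xi_k\|^2+\tfrac\rho2\|L\xi_k\|^2,
\end{aligned}$$
where the last step uses (3.1). Lemma 2.1(i) with $\phi=0$, on the set $(C\cap H_k)\times(D\cap R_k)$ containing $z$, gives $D_h(z,p_k)-D_h(z,q_k)\ge\beta\|q_k-p_k\|^2$. Add the two inequalities. $\square$

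**Lemma 3.3.** *Assume $(H_1)$–$(H_5)$. If $\xi_k\rightharpoonup(\bar x,\bar y)$ and $\varepsilon_k\to0$ along a subsequence, then $(\bar x,\bar y)\in\Omega^*$. If $(H_7)$ also holds, then $(\bar x,\bar y)\in\Omega$.*

*Proof.* We work along the subsequence. From $\varepsilon_k\to0$ we get $A\bar x=B\bar y$, $a_k\rightharpoonup\bar x\in C$ and $a_k-\hat a_k\to0$. By symmetry, it suffices to prove that $\bar x\in DVI(C,T)$ or $T\bar x=0$.

Lemma 2.1(i) for Step 2, with $z=a_k$ and $\beta_k\le1$, gives
$$\langle Ta_k,r_k\rangle\ge D_g(w_k,a_k)\ge\beta\|r_k\|^2.\tag{3.3}$$
Since $\{Ta_k\}$ is bounded, so are $\{r_k\}$, $\{d_k\}$ and $\{Td_k\}$. By (3.2), (3.3), $c_k\le1$ and $\hat a_k\in H_k$,
$$(1-\sigma)\beta\|c_kr_k\|^2\le c_k\langle Td_k,r_k\rangle=\langle Td_k,a_k-d_k\rangle\le\langle Td_k,a_k-\hat a_k\rangle\to0 .$$
Thus $c_kr_k\to0$. Whenever $c_k\ne1$, the value $c_k/\gamma$ violates (3.2), so
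$$\sigma\beta\|r_k\|\le\|Ta_k-T(a_k-\gamma^{-1}c_kr_k)\|.$$
Both arguments of $T$ lie on the segment $[a_k,w_k]\subseteq C$, so uniform continuity yields $r_k\to0$. Now Lemma 2.1(i) and (iii) give, for every $z\in C$,
$$\langle Ta_k,a_k-z\rangle\le\langle Ta_k,r_k\rangle+\tau^{-1}\|\nabla g(a_k)-\nabla g(w_k)\|\,\|w_k-z\|\to0.\tag{3.4}$$

Suppose that $\bar x\notin DVI(C,T)$, and choose $z\in C$ with $\langle Tz,\bar x-z\rangle>0$. The sequence $\{a_k\}$ is bounded, $a_k\rightharpoonup\bar x$, and $T$ is continuous at $z$. Hence there is $\delta>0$ such that, for all large $k$,
$$\langle T(z+e),a_k-z-e\rangle>0\qquad\text{whenever }\|e\|\le\delta.$$
Quasimonotonicity gives $\langle Ta_k,a_k-z-e\rangle\ge0$. Taking the supremum of $\langle Ta_k,e\rangle$ over these $e$, we obtain
$$\delta\|Ta_k\|\le\langle Ta_k,a_k-z\rangle .$$
By (3.4), $\|Ta_k\|\to0$. Therefore $T\bar x=0$ by $(H_2)$. $\square$

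We first record the consequence for Algorithm 3.1, using Opial's argument [8]. It is not needed for strong convergence.

**Theorem 3.4.** *Under $(H_1)$–$(H_5)$, the sequence generated by Algorithm 3.1 is bounded and its weak cluster points lie in $\Omega^*$. If, in addition, $(H_7)$ holds and $\nabla g,\nabla f$ are weakly sequentially continuous, then it converges weakly to a point of $\Omega$.*

*Proof.* Here $\xi_{k+1}=q_k$. By Lemma 3.2, $D_h(z,\xi_k)$ is nonincreasing for each $z\in\Omega$, and $\varepsilon_k\to0$. The first assertion follows from (2.2) and Lemma 3.3.

Under the additional assumptions, any two weak cluster points $z,z'$ lie in $\Omega$. Hence
$$\langle\nabla h(\xi_k),z-z'\rangle=h(z)-h(z')-D_h(z,\xi_k)+D_h(z',\xi_k)$$
converges. Evaluating the limit along the two subsequences gives $\langle\nabla h(z)-\nabla h(z'),z-z'\rangle=0$. By (2.1) and (2.2), $z=z'$. $\square$

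We now add the anchoring step.

**Algorithm 3.2** ([7]; see Remark 1.1). Fix $u\in C$ and $v\in D$. Perform Steps 1–3 of Algorithm 3.1, and replace Step 4 by
$$x_{k+1}=(\nabla g)^{-1}[\alpha_k\nabla g(u)+(1-\alpha_k)\nabla g(\hat a_k)],$$
$$y_{k+1}=(\nabla f)^{-1}[\alpha_k\nabla f(v)+(1-\alpha_k)\nabla f(\hat b_k)].$$

**Theorem 3.5.** *Assume $(H_1)$–$(H_6)$. Suppose that $T$ has no zero in $C$ and $S$ has no zero in $D$, or more generally that $(H_7)$ holds. Then the sequence generated by Algorithm 3.2 converges strongly to $\Pi_\Omega^h(u,v)$.*

*Proof.* Put $F=D_h(\cdot,(u,v))\ge0$. Let $z=\Pi^h_\Omega(u,v)$ be its minimizer on the closed convex set $\Omega$, and let $s_k=D_h(z,\xi_k)$. Lemmas 2.1(ii) and 3.2 give
$$s_{k+1}\le(1-\alpha_k)s_k+\alpha_k\theta_k,\tag{3.5}$$
where
$$\theta_k=F(z)-F(\xi_{k+1})-\frac{1-\alpha_k}{\alpha_k}\big[\varepsilon_k+D_h(\xi_{k+1},q_k)\big].$$
Since $\theta_k\le F(z)$, induction gives $s_k\le\max\{s_0,F(z)\}$. Thus $\{\xi_k\}$ is bounded.

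Fix $\eta>0$. We claim that $\theta_k<\eta$ for all large $k$. Otherwise there is a subsequence along which $\theta_k\ge\eta$, $\alpha_k<1$ and $\xi_k\rightharpoonup\bar\xi$. Along it,
$$F(\xi_{k+1})\le F(z)-\eta\qquad\text{and}\qquad\varepsilon_k+D_h(\xi_{k+1},q_k)\le\frac{\alpha_k}{1-\alpha_k}F(z)\to0 .$$
The second relation gives $\bar\xi\in\Omega$ by Lemma 3.3. It also gives $\xi_{k+1}-\xi_k\to0$, so $\xi_{k+1}\rightharpoonup\bar\xi$. As $F$ is weakly lower semicontinuous, the first relation yields $F(\bar\xi)\le F(z)-\eta$. This contradicts the choice of $z$ and proves the claim.

By (3.5), there is now $N$ such that $s_{k+1}-\eta\le(1-\alpha_k)(s_k-\eta)$ for $k\ge N$. Iterating, as in Xu's lemma [15], we get
$$s_{k+1}-\eta\le(s_N-\eta)\prod_{i=N}^k(1-\alpha_i)\to0 .$$
Since $\eta$ was arbitrary, $s_k\to0$, and (2.2) gives $\xi_k\to z$. $\square$

In Hilbert spaces with $g=f=\frac12\|\cdot\|^2$, the gradients are identity mappings and $\beta=\frac12$. This gives the following case.

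**Corollary 3.6.** *Let $E_1,E_2$ be Hilbert spaces, let $g$ and $f$ be $\frac12\|\cdot\|^2$, and assume $(H_1)$–$(H_4)$, $(H_6)$ and $(H_7)$. Then Steps 1–3, followed by*
$$x_{k+1}=\alpha_ku+(1-\alpha_k)\hat a_k,\qquad y_{k+1}=\alpha_kv+(1-\alpha_k)\hat b_k,$$
*produce a sequence converging strongly to the point of $\Omega$ nearest to $(u,v)$.*

## 4. APPLICATIONS

The two special cases considered in [7] follow from Theorem 3.5 by a choice of $A$ and $B$.

### 4.1. Split variational inequality problems

**Corollary 4.1.** *Assume $(H_1)$–$(H_7)$ with $E_3=E_2$ and $B=I$. Then Algorithm 3.2 converges strongly to the Bregman projection of $(u,v)$ onto $\{(x,Ax):x\in DVI(C,T),\ Ax\in DVI(D,S)\}$.*

### 4.2. Common solutions of variational inequality problems

**Corollary 4.2.** *Assume $(H_1)$–$(H_7)$ with $E_1=E_2=E_3$ and $A=B=I$. Then both sequences of Algorithm 3.2 converge strongly to the minimizer of $D_g(\cdot,u)+D_f(\cdot,v)$ on $DVI(C,T)\cap DVI(D,S)$.*

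## 5. EXAMPLES

These examples account for the differences between our statements and those printed in [7]. They play no part in the proofs above.

In each example $E_1$ is the Euclidean plane, $\beta_k=1$, and the second problem is trivial:
$$E_2=E_3=\mathbb R,\quad D=\{0\},\quad S\equiv1,\quad f(y)=\tfrac12y^2,\quad A=0,\quad B=0,\quad y_0=v=0.$$
Thus $y_k=0$, $\Omega=DVI(C,T)\times\{0\}$, and $a_k=x_k$ whenever $x_k\in C$.

**Example 5.1** (Algorithm 3.1 may diverge without $(H_7)$). Identify the plane with $\mathbb C$. Let $C=\{|x|\le2\}$, $g=\frac12|\cdot|^2$ and
$$Tx=\varphi(|x|)\,ix,\qquad\varphi(t)=\max\{t-1,0\}.$$
The mapping $T$ is Lipschitz on bounded sets. It is quasimonotone because $\varphi\ge0$ and $\langle iy,x-y\rangle=\langle ix,x-y\rangle$. Also $0\in DVI(C,T)$. So all the hypotheses of [7, Theorem 3.11] hold.

Start at $x_0=3/2$, and suppose inductively that $t_k=|x_k|-1\in(0,\frac12]$. Then $w_k=(1-it_k)x_k$, since this point lies in $C$, and
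$$\langle Tx_k-Tw_k,r_k\rangle=t_k|x_k|^2\big(t_k-\varphi(|w_k|)\big)\le0 .$$
Hence $c_k=1$ and $H_k=\{x:\langle iw_k,x\rangle\le0\}$. The point $x_k$ lies outside $H_k$, and its projection onto the boundary line $\mathbb Rw_k$ lies in $C$. Therefore
$$x_{k+1}=\frac{x_k}{1+it_k},\qquad1+t_{k+1}=\frac{1+t_k}{\sqrt{1+t_k^2}}.$$
Using $(1+t^2)^{-1/2}\ge1-t^2/2$, we get $t_k(1-t_k)\le t_{k+1}<t_k$, which continues the induction.

Passing to the limit in the recursion shows that $t_k\to0$. Since $t_k\ge t_0\prod_{n<k}(1-t_n)$, it follows that $\sum t_k=\infty$. The iterates thus turn clockwise through angles $\arctan t_k$ that tend to zero and have infinite sum. Every point of the unit circle is a cluster point, so [7, Theorem 3.11] is false as stated.

**Example 5.2** (The average must be taken in the dual space). Let $C=\mathbb R\times[0,\infty)$ and $T\equiv(0,1)$, so that $DVI(C,T)=\mathbb R\times\{0\}$. Let
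$$g(s,t)=s^2+t^2+\sin s\sin t.$$
Its Hessian has eigenvalues $2+\cos(s+t)$ and $2-\cos(s-t)$, which lie in $[1,3]$. So $g$ satisfies $(H_5)$, both here and in [7], with $\beta=\frac12$.

Put $\ell=\partial g/\partial s=2s+\cos s\sin t$. By the first order condition, Bregman projection onto a horizontal line or strip preserves $\ell$. For $u=x_0=(0,\pi)$, the projection of $u$ onto $DVI(C,T)$ is therefore the origin. Each $C\cap H_k$ is such a line or strip, so also $\ell(\hat a_k)=\ell(x_k)$.

Use the update $x_{k+1}=\alpha_ku+(1-\alpha_k)\hat a_k$ printed in [7], and suppose that $x_k\to0$. Then $\hat a_k\to0$, and the mean value theorem gives
$$\ell(x_{k+1})-\ell(x_k)=\ell(x_{k+1})-\ell(\hat a_k)=\alpha_k\big(\langle\nabla\ell(0),u\rangle+o(1)\big)=\alpha_k(\pi+o(1)).$$
Since $\sum\alpha_k=\infty$, we get $\ell(x_k)\to\infty$, a contradiction.

**Example 5.3** (Continuity of $T|_C$ is not enough). Let $C=[0,1]\times\{0\}$ and $g=\frac12|\cdot|^2$. For $x=(s,t)$, put $\lambda(x)=s+\sqrt{s^2+t}$ if $t\ge0$, and $\lambda(x)=0$ if $t<0$. Define
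$$n(x)=(2\lambda(x),1),\qquad Tx=-n(x)/|n(x)|.$$

To prove that $T$ is quasimonotone, it suffices to show that any two points can be labelled $x=(s,t)$ and $x'=(s',t')$ so that $\langle n(x),x'-x\rangle\ge0$. If one of the second coordinates is negative, take $t\le t'$. Otherwise take $\lambda:=\lambda(x)\le\lambda(x')$. The polynomial $\mu^2-2s'\mu-t'$ is nonpositive on $[0,\lambda(x')]$, so $2\lambda s'+t'\ge\lambda^2=2\lambda s+t$, as required.

We have $|T|\equiv1$, and the restriction $T(s,0)=-(4s,1)/\sqrt{1+16s^2}$ to $C$ is Lipschitz. Moreover $DVI(C,T)=\{(1,0)\}$. Thus every hypothesis of Theorem 3.5 holds except continuity of $T$, as a mapping on the plane, at the points of $C$. For $u=x_0=0$, however, we get $w_k=d_k=x_k=0$ for all $k$, and the limit is not in $DVI(C,T)$.

## 6. CONCLUSIONS

The strong convergence theorem of [7], read as in Remark 1.1, follows from one descent inequality, one lemma on cluster points and one identity for the anchoring step. The proof needs no conjugate functions and no subsequence lemma for real sequences. It also permits zeros of the mappings, provided that they solve the dual problems. The same two lemmas give weak convergence without anchoring when $(H_7)$ holds and the gradients are weakly sequentially continuous. Without a condition on the zeros, that convergence can fail even in the plane.
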